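# A Sharp Threshold for the Divergence of Stabilized Variational Parallel Tempering in a Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational parallel tempering (PT) fits its reference distribution by moment matching, in rounds of doubling length. Its convergence guarantee assumes bounded sufficient statistics and rounds that start at stationarity. The algorithm as it is run uses a Gaussian reference and starts each round where the previous one ended. We show that the guarantee does not extend to this setting, even with the fixed second reference that is meant to stabilize tuning. Our example is the posterior of one logistic observation under a Student $t$ prior with $\nu>6$ degrees of freedom. It is explored by ideal slice sampling, on schedules whose spacing is bounded below. Let $\beta_1$ be the smallest positive annealing parameter on the variational leg. If $\beta_1$ stays below $1/(\nu+1)$ by any fixed margin, then tuning diverges with positive probability from every initialization. The estimated posterior mean is then, infinitely often, doubly exponential in the number of iterations. If $\beta_1$ stays above $1/(\nu+1)$ by any fixed margin, tuning converges almost surely. Adding chains can therefore destroy consistency. The failure occurs even when the kernels in use have a uniform spectral gap. In this model, clipping the reference parameters at a slowly growing level removes it.

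## 1 Introduction

Parallel tempering (PT) samples a target $\pi_1$ by running Markov chains along a path from a tractable reference to $\pi_1$ and letting neighbouring chains exchange states. Its efficiency depends on how close the reference is to the target. Surjanovic, Syed, Bouchard-Côté and Campbell [1] proposed to learn a Gaussian reference from the output of PT itself. Because a learned reference can lose part of the target, they attach a second path that leads to the prior. They call the result *stabilized variational PT*.

The tuning theorem of [1] gives almost sure convergence of the reference to the minimizer of the forward KL divergence. It assumes a uniform spectral gap, a bounded sufficient statistic, and a stationary start in every round. The last two assumptions do not hold for the algorithm in use. The authors regard boundedness as a technicality, and they leave the effect of heavy tails on convergence as an open question. It is natural to expect that the fixed reference makes both assumptions unnecessary.

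We show that it does not, on a very easy posterior. The model has one parameter and one observation. The posterior has six finite moments, and rejection sampling from the prior accepts half of its proposals. We use ideal slice sampling for local exploration, and schedules with spacing bounded below. The outcome depends on whether $\pi_1^{\beta_1}$ is integrable, where $\beta_1$ is the first positive annealing parameter on the variational leg.

On the non-integrable side of the threshold, the reference and the estimated posterior mean diverge with positive probability (Theorem 3.2). On the integrable side they converge almost surely, at the rate given in [1] (Theorem 3.3). We do not treat the threshold value itself. For a $t_7$ prior and uniform schedules with $N$ steps per leg, tuning is consistent for $2\le N\le7$ and inconsistent for every $N\ge9$. Slow mixing is not the cause (Proposition 3.4), and a small change to the algorithm restores convergence in this model (Theorem 3.5).

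**Related work.** The closest result is the tuning theorem in [1, Section 3.3]. Later ergodicity bounds for non-reversible PT [3] concern a fixed reference and assume efficient local exploration. Miasojedow et al. [4] prove convergence of an adaptive PT whose tuning parameters are confined to a compact set. Tuning in rounds is a form of increasingly rare adaptation [5]. Hofstadler et al. [6] treat such schemes when, as here, the joint invariant law depends on the parameter. For unbounded functions they require a Lyapunov function shared by all the kernels.

That adaptation can break an MCMC algorithm is well known [5, 7, 8]. Those counterexamples use rules or targets built for the purpose, whereas ours uses a published rule and a standard model. Our remedy is an instance of stabilization by projections [9, 10]. The proofs borrow two ideas from the theory of slice sampling: negative powers of the density serve as drift functions [12], and the volumes of level sets govern the spectral gap [13, 14]. We prove the uniform versions that we need.

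## 2 Background

Let $\pi_0$ be the prior and $\pi_1$ the posterior on $\mathbb R$. Let $q_\phi=\mathcal N(\mu,\sigma^2)$, with $\phi=(\mu,\sigma)$. Take two schedules $0=\beta_0<\dots<\beta_N=1$ and $0=\gamma_0<\dots<\gamma_N=1$. Stabilized variational PT has chains $0,\dots,2N$. For $0\le n\le N$,

$$
\text{chain } n \text{ has density}\propto q_\phi^{1-\beta_n}\pi_1^{\beta_n},\qquad
\text{chain } 2N-n \text{ has density}\propto \pi_0^{1-\gamma_n}\pi_1^{\gamma_n}.
$$

These are the *variational leg* and the *fixed leg*. They share the target chain $N$.

An iteration of non-reversible PT [2] has two steps. In the exploration step, chains $0$ and $2N$ receive fresh independent draws from their references, and every other chain makes a local move. In the communication step, Metropolis swaps are proposed for the pairs $(n,n+1)$, with $n$ even at even iterations and $n$ odd at odd iterations. The state is then recorded.

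Round $r$ consists of $T_r=2^r$ iterations with parameter $\phi_r=(\mu_r,\sigma_r)$. It starts from the final state of round $r-1$, as in [1, Algorithm 2]. With $\eta(x)=(x,x^2)$, the next parameter solves

$$
\mathbb E_{\phi_{r+1}}[\eta]=\frac1{T_r}\sum_{t=1}^{T_r}\eta(X^N_{t,r}). \tag{1}
$$

Thus $\mu_{r+1}$ is also the estimate of the posterior mean returned by a run that stops after round $r$. The forward KL minimizer $\phi_{\rm KL}$ has the mean and variance of $\pi_1$. We say that *tuning is consistent* if, almost surely, for every $\epsilon\in(0,1/2)$,

$$
\|\mathbb E_{\phi_{r+1}}[\eta]-\mathbb E_{\pi_1}[\eta]\|\le T_r^{-1/2+\epsilon}\quad\text{for all large } r. \tag{2}
$$

This implies $\phi_r\to\phi_{\rm KL}$, and it is the conclusion of the tuning theorem of [1].

The *gap* of a round is one minus the larger of the norms of its even and odd iterations. The norms are taken on mean-zero functions in $L^2$ of the joint invariant law.

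## 3 Tuning when states are carried between rounds

### 3.1 A logistic model with one observation

Let $\pi_0$ be the Student $t$ density with $\nu>6$ degrees of freedom. Observe one success in a Bernoulli trial with log-odds $x$, so that

$$
\pi_1(x)=\frac{2\pi_0(x)}{1+e^{-x}}. \tag{3}
$$

This is the smallest case of logistic regression with separated data, where Student priors are a common choice [15]. The right tail of $\pi_1$ is polynomial and the left tail is exponential. Since $\nu>6$, the prior and all Gaussians are PT-suitable references in the sense of [1].

**Assumption 3.1 (Setting).** The target is (3) and $N\ge2$. Local moves are ideal slice updates: for a density proportional to $e^{-h}$, draw $E\sim{\rm Exp}(1)$ and move from $x$ to a uniform point of $\{h\le h(x)+E\}$. The schedules may be fixed, or chosen before each round by any rule depending on the past. All their increments are at least a constant $\delta>0$.

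The experiments in [1] also use slice sampling, in Neal's doubling and shrinkage form [11].

### 3.2 Divergence below the threshold

The power $\pi_1^\beta$ is integrable exactly when $\beta>1/(\nu+1)$. Below this value, only the Gaussian factor confines the corresponding chain.

**Theorem 3.2 (Divergence of stabilized variational PT).** *Suppose Assumption 3.1 holds and $\beta_1\le 1/(\nu+1)-\delta$ in every round. There is $c>0$ such that the event*

$$
\sigma_r\to\infty\text{ along even } r,\qquad\text{and}\qquad \mu_r\ge\exp(\exp(cT_r))\text{ for infinitely many } r
$$

*has positive probability for every initial state and initial reference. Moreover, for each $\epsilon>0$ there are $r_0$ and $\bar\sigma$ such that this probability exceeds $1-\epsilon$ if tuning begins at round $r_0$, with all chains at $0$ and reference $\mathcal N(0,\sigma^2)$ for any $\sigma\ge\bar\sigma$.*

The proof, in Appendix B, follows a cycle of two rounds. While the reference is very wide, chain $1$ wanders far into the tail. The target chain does not follow it, so the next reference is much narrower. Under that reference the distant state has an enormous importance weight, and swaps carry it to the target chain.

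The fixed leg soon removes this state, but one recorded visit is enough to make the reference wide again. With probability bounded below, the state arrives with a negative sign. A slice update then sends it from $-y$, in the light tail, to about $e^{y/(\nu+1)}$, in the heavy tail. These occasional gains outweigh the losses in the other cycles.

### 3.3 Convergence above the threshold

On the other side of the threshold, none of the three assumptions of the tuning theorem has to be imposed.

**Theorem 3.3 (Convergence from every initialization).** *Suppose Assumption 3.1 holds and $\beta_1\ge1/(\nu+1)+\delta$ in every round. Then tuning is consistent for every initial state and initial reference.*

For fixed schedules, $\delta$ can be taken as small as needed. The two theorems therefore classify all fixed schedules with $\beta_1\ne1/(\nu+1)$. With uniform schedules, tuning is consistent for $2\le N<\nu+1$ and inconsistent for $N>\nu+1$. Every sufficiently fine fixed schedule lies on the divergent side.

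### 3.4 The role of the spectral gap

The failures reported in [1] are attributed to references with a poor spectral gap. In our example the fixed leg does keep the run away from such references.

**Proposition 3.4 (Uniform gap along the run).** *Suppose Assumption 3.1 holds and $|\beta_n-1/(\nu+1)|\ge\delta$ for $0<n<N$ in every round. There is a constant $\kappa>0$ such that, almost surely, all but finitely many rounds have gap at least $\kappa$. If each round were instead started from its invariant law, tuning would be consistent.*

This applies on both sides of the threshold. For these schedules, the divergence is therefore due to carrying states from one round to the next.

### 3.5 Stabilization by clipping

The cycle can be broken without knowing the scale of the posterior. After computing $\phi_r$ from (1), replace $\sigma_r$ by $\min(\sigma_r,r^{1/4})$ and project $\mu_r$ onto $[-r^{1/4},r^{1/4}]$.

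**Theorem 3.5 (Convergence with clipping).** *Under Assumption 3.1, with no condition on $\beta_1$ beyond it, clipped tuning is consistent for every initialization. Almost surely, clipping changes only finitely many of the parameters.*

## 4 Conclusion

A fixed reference and a uniform spectral gap along the run do not suffice for variational PT to converge. In the model (3), the tuning theorem extends to Gaussian references and carried-over states above $\beta_1=1/(\nu+1)$, and it fails below that value.

Our results concern one model and the ideal slice sampler. From a well-chosen initialization, our lower bound on the probability of divergence is extremely small. We allow schedule tuning subject to the stated constraints, but we have not shown that the unconstrained rule of [2] satisfies them. That question, the critical case, and a criterion for general targets remain open.

## A Preliminary results

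### A.1 Notation

Assumption 3.1 is in force throughout. Positive constants $c,C$ depend only on $\nu,N,\delta$ and may change from line to line. The round index $r$ is taken large. An event holds *with high probability* (w.h.p.) if its conditional probability is at least $1-Ce^{-cr}$, given any history before round $r$ that satisfies the stated hypotheses.

Put $p=\nu+1$ and

$$
V_0(x)=\tfrac p2\log(1+x^2/\nu),\quad J(x)=\log(1+e^{-x}),\quad V=V_0+J,\quad W(x)=\frac{(x-\mu)^2}{2\sigma^2}.
$$

The chains have energies $h_n=\beta_nV+(1-\beta_n)W$ and $h_{2N-n}=V_0+\gamma_nJ$, for $0\le n\le N$. We have $V(x)=p\log(1+x)+O(1)$ for $x\ge0$. For all $x$ and $0<n<2N$,

$$
V_0(x)\ge p\log(1+|x|)-C,\qquad -x\le V(x)\le C(1+|x|),\qquad h_n\ge\delta V.
$$

Chains $1,\dots,N-1$ are *inner* and chains $N,\dots,2N-1$ are *outer*. The two reference chains are refreshed before use, so we omit them from the state. Let $H=\sum_{0<n<2N}h_n(x^n)$, let $H^{\rm out}$ be the part from outer chains, and let $H_0$ be the value of $H$ at the start of the round. Write $\lambda=e^{-H}d\mathbf x$, and let $Z$ be its mass. The invariant law is $\lambda/Z$.

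Put $g=W-V$. A proposed swap of a pair $(n,n+1)$ holding $(x,y)$ is accepted exactly when

$$
\Delta\,(g(y)-g(x))\le E\quad(n<N),\qquad \Delta\,(J(y)-J(x))\le E\quad(n\ge N). \tag{4}
$$

Here $\Delta\in[\delta,1]$ is the schedule increment and $E\sim{\rm Exp}(1)$ is independent.

Let $\xi_t$ be the sum of all exponential variables used in iteration $t$, plus the energies of the two fresh draws in their reference chains. The $\xi_t$ are i.i.d. with an exponential moment, and their law does not depend on $\phi$. During iteration $t$, $H$ rises by at most $\xi_t$. Hence, w.h.p.,

$$
\xi_t\le Cr\ \text{ for all } t\le T_r,\qquad\text{and so}\qquad H\le H_0+CrT_r\ \text{ throughout the round.} \tag{5}
$$

For a constant $a\in(0,1/2]$, to be fixed in Lemma A.2, define

$$
\Phi_a=\{\phi:\sigma\ge a(1+|\mu|)\},\qquad s=3\sigma/a.
$$

On $\Phi_a$ we have $s\ge3(1+|\mu|)$, $s\ge|\mu|+\sigma$, and

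$$
c\,x^2/s^2-C\le W(x)\le C(1+x^2/s^2). \tag{6}
$$

It follows that $c\le\int e^{-h_n}\le Cs$ for $0<n<2N$. The upper bound improves to $C$ for outer chains and for inner chains with $\beta_n\ge1/p+\delta$.

### A.2 Slices and the fixed leg

For a chain with energy $h$, let $S(u)=\{h\le u\}$. For an outer chain put $\rho(u)=e^{u/p}$. For an inner chain with parameter $\beta$, put $u_*=\beta p\log s$ and

$$
\rho(u)=e^{u/(\beta p)}\quad(u\le u_*),\qquad \rho(u)=s\sqrt{1+u-u_*}\quad(u\ge u_*).
$$

In the inner case, $\min(e^{u/p},s)\le\rho(u)\le Ce^{u/(\beta p)}$.

**Lemma A.1 (Shape of slices).** *There is a positive integer $u_0$ such that, for $u\ge u_0$,*

$$
[0,\max(1,c\rho(u))]\subset S(u)\subset[-C\min(u,\rho(u)),\,C\rho(u)].
$$

*For outer chains this holds for all $\phi$, with constants independent of $a$. For inner chains it holds on $\Phi_a$.*

*Proof.* The outer case follows from the bounds on $V$ and $V_0$. For an inner chain, $h(x)\le u$ gives $x\ge-u/\delta$ and $|x|\le Ce^{u/(\beta p)}$. If also $|x|\ge s$, then $\beta V(x)\ge u_*-C$, so $\delta W(x)\le u-u_*+C$. With (6), this proves the second inclusion.

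Now let $0\le x\le\max(1,c\rho(u))$. If $x\le s$, then $h(x)\le\beta p\log(1+x)+C\le u$, for small $c$ and large $u_0$. If $x=st$ with $t>1$, then $1<t^2\le c^2(1+u-u_*)$. Thus $h(x)\le u_*+Ct^2\le u$ for small $c$. ∎

We record three consequences for a slice update from $x$ to $x'$. The first two follow by restricting to $E\in[u_0,u_0+1]$. The third holds because $x$ belongs to its own slice.

- **(S1)** With probability at least $c$, $x'\ge0$.
- **(S2)** If $x\in[0,z]$ with $z\in\{1,s\}$, then $x'\in[0,z]$ with probability at least $c$. For $z=1$, the density of $x'$ is at least $c$ on $[0,1]$.
- **(S3)** If $|x|\ge C$, then given $E$, the density of $x'$ is at most $C/|x|$.

Call an iteration *clean* if all of the following occur. The fresh prior draw lies in $[0,1]$. Outer points in $[0,1]$ remain there under their slice updates, and the other outer points land in $[0,\infty)$. Every proposed swap on the fixed leg is accepted. By (S1), (S2) and (4), an iteration is clean with conditional probability at least $c$, whatever the state and $\phi$.

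An outer point in chain $n$ is *outgoing* if the next iteration proposes $(n,n+1)$, and *incoming* otherwise. Clean iterations move outgoing points towards the prior, where they are replaced by fresh draws. They move incoming points towards the target. So after $N$ consecutive clean iterations, all incoming points lie in $[0,1]$, and further clean iterations preserve this. After $2N$ of them, every outgoing point occupied the target just after a proposal $(N-1,N)$ in which the target offered a point of $[0,1]$. Rounds have even length, so the alternation of swaps continues across rounds.

**Lemma A.2 (The reference does not collapse).** *There is $a\in(0,1/2]$ such that, from any state and any $\phi_r$, w.h.p. $\phi_{r+1}\in\Phi_a$.*

*Proof.* By the preceding paragraph and (S2), each block of $N+2$ iterations records a sample in $[0,1/3]$ with conditional probability at least $c$. The same holds for $[2/3,1]$. By Azuma's inequality, w.h.p. each interval receives at least $cT_r$ samples. One of them is at distance at least $(1+|\mu_{r+1}|)/9$ from $\mu_{r+1}$. This bounds the empirical variance from below. ∎

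### A.3 Mixing within a round

**Lemma A.3 (Spectral gap).** *Let $\phi\in\Phi_a$. Each slice kernel has absolute spectral gap at least $c/\log^2s$. The gap is at least $c$ for outer chains and for inner chains with $|\beta-1/p|\ge\delta$. The gap of the round is at least the smallest of these gaps.*

*Proof.* A slice kernel $K$ is a marginal of a two-block Gibbs sampler, so it is self-adjoint and positive. Let $D(u)=\min_b\int_{S(u)}(f-b)^2dx$, which is nondecreasing in $u$. With sums over integers $k\ge u_0$,

$$
\int f\,(f-Kf)\,e^{-h}dx=\int_0^\infty e^{-u}D(u)\,du\ge c\sum_ke^{-k}D(k). \tag{7}
$$

Let $m_k$ be the mean of $f$ on $S(k)$, and let $w_k=e^{-k}\rho(k)$. Since $e^{-h}\le C\sum_ke^{-k}1_{S(k)}$, for every $b$ we have

$$
\int(f-b)^2e^{-h}dx\le C\sum_ke^{-k}D(k)+C\sum_kw_k(m_k-b)^2. \tag{8}
$$

By Jensen's inequality, $d_j^2:=w_j(m_j-m_{j+1})^2\le Ce^{-j}D(j+1)$.

For an inner chain, $\log\rho(u)-u$ has slope $1/(\beta p)-1$ before $u_*$ and slope in $[-1,-1/2]$ afterwards. For an outer chain its slope is below $-1/2$. Set $k_*=\max(u_0,\lceil u_*\rceil)$ for an inner chain with $\beta p<1$, and $k_*=u_0$ otherwise. Then

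$$
w_k\le Ce^{-\theta|k-j|}w_j\qquad\text{whenever } j \text{ lies between } k \text{ and } k_*.
$$

We can take $\theta=\delta$ in the cases where a constant gap is claimed. We can always take $\theta=1/(2\log s)$, because $u_*\le p\log s$. Therefore $\sqrt{w_k}\,|m_k-m_{k_*}|\le C\sum_je^{-\theta|k-j|/2}|d_j|$. By Young's convolution inequality, the last sum in (8), with $b=m_{k_*}$, is at most $C\theta^{-2}\sum_jd_j^2$. Comparison with (7) gives a gap of at least $c\theta^2$.

The exploration step is a product kernel, so its gap is the smallest gap of its factors. The communication step is an $L^2$ contraction. ∎

**Lemma A.4 (Starting from a point).** *Let $\phi\in\Phi_a$. After the first exploration step, the state has a density $f$ with respect to $\lambda$, and $\|f\|_{L^2(\lambda)}\le Ce^{H_0/2}$.*

*Proof.* It suffices to treat one chain, started at $x$. Given the level $u=h(x)+E$, the density is $e^h1_{S(u)}/|S(u)|$. Its norm is at most $(e^u/|S(u)|)^{1/2}$. The minimum of $h$ is attained in a fixed bounded interval, and $h$ is $C$-Lipschitz near that interval. Hence $|S(u)|\ge c\min(E,1)$. Minkowski's inequality bounds the norm by $Ce^{h(x)/2}\,\mathbb E[e^{E/2}\min(E,1)^{-1/2}]$, and this expectation is finite. ∎

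Let $\mathbb P_{\rm st}$ be the law of the round under a stationary start. By Cauchy–Schwarz, for any event $A$ determined by the recorded states,

$$
\mathbb P(A)\le C\big(Ze^{H_0}\,\mathbb P_{\rm st}(A)\big)^{1/2},\qquad
\|{\rm Law}(\mathbf X_t)-\lambda/Z\|_{\rm TV}\le C(Ze^{H_0})^{1/2}(1-{\rm gap})^{t-1}. \tag{9}
$$

Call round $r$ *narrow* if $\phi_r\in\Phi_a$ and $\log s_r\le r^3$.

**Lemma A.5 (Narrow rounds forget their start).** *From any initial state, the law of the final state of a narrow round is within total variation distance $Ce^{-cr}$ of $\lambda/Z$.*

*Proof.* Call points of $[0,s]$ low and points of $[Ms\log s,\infty)$ high. By (6), for a large constant $M$, the value of $g$ at any high point exceeds its value at any low point by at least $1$. By Lemma A.1, an inner slice update lands on a low or high point with probability at least $c/\log s$. Indeed, at a level $u\ge u_0$, it lands high with probability at least $c$ if $c\rho(u)\ge2Ms\log s$. Otherwise it lands low with probability at least $c/\log s$.

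Consider clean iterations with the following further properties. The fresh Gaussian draw is low. All low points remain low, and all inner points land low or high. Every proposed swap on the variational leg of a pair holding (low, high) is rejected. Each iteration has these properties with conditional probability at least $c(\log s)^{-N}$.

After $N$ such iterations, the target offers only low points to chain $N-1$. By (4), a pair holding (high, low) on the variational leg always swaps when proposed. From the next iteration on, the sum of $N-n$ over inner chains $n$ holding high points never increases. While positive, it decreases at least once in every two iterations. So all inner points are low after $2N^2+1$ more iterations. After another $2N$, all outer points are low too.

The whole sequence has bounded length and probability at least $cr^{-C}$, from any state. W.h.p. it occurs in the first half of the round, and at its end $H\le C\log s$. Apply the strong Markov property and (9), with $Z\le Cs^N$ and gap at least $cr^{-6}$. ∎

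We will combine this lemma with tail bounds for $\lambda/Z$. For $\phi\in\Phi_a$ and $y\ge0$, direct integration gives

$$
\mathbb P(V(x^n)>y)\le Ce^{-cy}\ \ (n\text{ outer}),\qquad
\mathbb P(x^n<-y)\le Ce^{-cy},\quad \mathbb P(|x^n|>y)\le Cse^{-cy^2/s^2}\ \ (n\text{ inner}). \tag{10}
$$

## B Proof of Theorem 3.2

Assume $\beta_1\le1/p-\delta$, and let $b_r=\min(T_r,\log s_r)$. Call round $r$ *wide* if $\phi_r\in\Phi_a$, $b_r\ge r^5$, and its initial state satisfies

$$
\sum_{n\text{ outer}}V(x^n)\le r^2,\qquad -r^2\le x^n\le e^{2r^3}\ \text{ for all inner } n. \tag{11}
$$

In a wide round, $H_0\le Cr^3$. By Lemma A.5 and (10), condition (11) holds w.h.p. if round $r-1$ is narrow.

**Lemma B.1 (The target does not follow the reference).** *In a wide round, w.h.p. $H^{\rm out}\le Cr^2$ throughout, and round $r+1$ is narrow.*

*Proof.* Stop the round as soon as an inner point falls below $-r^3$, or $H^{\rm out}$ exceeds $r^3$, or (5) fails.

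*Step 1: w.h.p. the first cause does not occur.* A slice at level $u$ reaches below $-r^3$ only if $u\ge\delta r^3$. Also $u\le CrT_r$ by (5). At such a level, the chance of a negative output is at most $Cu/\rho(u)\le Cue^{-u/p}+Cu/s\le Ce^{-cr^3}$. Next, w.h.p. every fresh Gaussian draw has modulus at least $\sqrt s$. Accepting a negative one would give $H\ge\delta\sqrt s$, contradicting (5). Finally, a point arriving from the target is at least $-H^{\rm out}\ge-r^3$.

*Step 2: w.h.p. $W\le Cr$ at all inner points until the stop.* Let $U=e^{\delta W/2}$. We claim that an inner slice update from $x\ge-r^3$ satisfies

$$
\mathbb E[U(x');\,x'\ge-r^3]\le\tfrac12U(x)+C. \tag{12}
$$

On $[-r^3,s]$ we have $U\le C$. If $s\le x'\le x$, then $W(x')\le W(x)$. If $x'\ge\max(x,s)$, then $V(x')\ge V(x)-C$; for negative $x$ this uses $\log s\ge r^5$. In that case $W(x')\le W(x)+(E+C)/\delta$. So $U\le B:=CU(x)e^{E/2}$ on the part of the slice beyond $s$.

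This proves (12) when $x\le Ms$, for any fixed $M$. For $x>Ms$, note that $W'\ge c/s$ on $[s,\infty)$. The integral of $U$ over $\{y\ge s:U(y)\le B\}$ is therefore at most $CsB$. By (S3), the left side of (12) is at most $C+C(s/x)U(x)$. Taking $M$ large proves the claim.

Swaps between inner chains preserve $\sum_{\rm inner}U(x^n)$. A fresh Gaussian draw has $\mathbb EU\le C$. Before the stop, a point from the target lies in $[-s,s]$ and has $U\le C$. The sum is initially bounded, so by (12) its expectation, restricted to runs not yet stopped, stays bounded. Markov's inequality and a union bound complete the step.

*Step 3: the outer energy.* By (4) and Step 2, if a swap $(N-1,N)$ replaces the target point $x$ by $y$, then

$$
V(y)\le V(x)+W(y)+E/\delta\le V(x)+Cr.
$$

So $H^{\rm out}$ rises by at most $Cr$ per iteration. After $2N$ consecutive clean iterations it is at most $Cr$. Indeed, incoming points then lie in $[0,1]$. Each outgoing point started from the target with energy at most $Cr$, has had fewer than $N$ slice updates since, and gains no energy by moving outward.

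W.h.p. every stretch of $Cr$ iterations contains $2N$ consecutive clean ones. Hence $H^{\rm out}\le Cr^2<r^3$, and w.h.p. the round is never stopped. All samples then have modulus at most $e^{Cr^2}$. Together with Lemma A.2, this makes round $r+1$ narrow. ∎

**Lemma B.2 (An inner chain escapes).** *W.h.p. a wide round ends with an inner point of modulus at least $e^{cb_r}$.*

*Proof.* Let $I=[-\sqrt s,\sqrt s]$ and $\alpha=1-\beta_1p\ge\delta p$. Then $\int_Ie^{-h_1}\le Cs^{\alpha/2}$, whereas $\int e^{-h_1}\ge cs^\alpha$. So $I$ has probability at most $1/2$ under the invariant law of chain $1$.

Let $K_1$ be the slice kernel of that chain, and let $\Pi$ average over its coordinate. If $f$ is supported on $\{x^1\in I\}$, Cauchy–Schwarz gives $\|\Pi f\|^2\le\|f\|^2/2$ in $L^2(\lambda)$. By Lemma A.3,

$$
\|K_1f\|^2\le\|\Pi f\|^2+(1-c)\|f-\Pi f\|^2\le(1-c/2)\|f\|^2. \tag{13}
$$

Take $t_*=\lfloor c_1b_r\rfloor$ with $c_1$ small. W.h.p. $\sum_{t\le t_*}\xi_t\le Ct_*$, so $H\le\delta\log s$ up to time $t_*$. In that case $X^1_t\in I$ for all $t\le t_*$.

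Let $f_t$ be the $\lambda$-density of the law of $\mathbf X_t$ restricted to the event $\{X^1_j\in I\text{ for } 1\le j\le\min(t,t_*)\}$. Lemma A.4 gives $\|f_1\|\le e^{Cr^3}$. Each iteration up to $t_*$ contracts the norm by (13), and no update increases it. Hence $\|f_{T_r}\|\le e^{-cb_r}$.

The cube $Q=[-e^{c_2b_r},e^{c_2b_r}]^{2N-1}$ has $\lambda(Q)\le(2e^{c_2b_r})^{2N-1}$. For small $c_2$, Cauchy–Schwarz gives $\int_Qf_{T_r}\,d\lambda\le e^{-cb_r/2}$. So w.h.p. the final state lies outside $Q$. By Lemma B.1, the large coordinate is an inner one. ∎

**Lemma B.3 (A distant point reaches the target).** *Suppose a narrow round $r$ starts with $H^{\rm out}\le r^3$ and $Y:=\max_{\rm inner}|x^n|\ge e^{r^4}$.*

1. *W.h.p. $s_{r+1}\ge\sqrt Y$.*
2. *If all incoming points start in $[0,1]$, then $\mu_{r+1}\ge e^{\sqrt Y}$ with probability at least $c$.*

*Proof.* By (6), $g(y)\le C(1+y^2/s^2)$ for all $y$. If $|x|\ge Ye^{-r^2}$, then $|x|/s^2$ is large, so $g(x)\ge cx^2/s^2\gg r$.

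Place a marker on an inner chain whose point has modulus $Y$. Move the marker from $n$ to $n+1$ whenever that pair is proposed, whether or not the swap is accepted. It reaches the target at an iteration $t_1\le N$ determined by the initial state.

By (S3), a slice update shrinks the marked point by more than a factor $e^r$ with probability at most $Ce^{-r}$. When the marker advances, (4) shows that the marked value of $g$ does not decrease. If the marker waits in the first iteration, that value decreases by at most $E/\delta\le Cr$. Thus w.h.p. the marked point keeps modulus at least $Ye^{-Cr}$, and it is recorded at time $t_1$. By Lemma A.2, w.h.p.

$$
s_{r+1}\ge(\mu_{r+1}^2+\sigma_{r+1}^2)^{1/2}\ge Ye^{-Cr}/\sqrt{T_r}\ge\sqrt Y.
$$

For part 2, with probability at least $c$ the first $t_1-1$ iterations are clean and the marked point $x$, now in chain $N-1$, has $|x|\ge Ye^{-Cr}$. We have $h_{N-1}(x)\asymp x^2/s^2$ and $h_{N-1}(y)\le C(1+|y|+y^2/s^2)$. So the next slice contains $[-c|x|,0]$. By Lemma A.1, its length is at most $C|x|$ when $E\le1$. With probability at least $c$, iteration $t_1$ is clean and this update produces $z\le-c|x|/2$. The target offers a point of $[0,1]$, so $z$ is accepted into the target.

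In iteration $t_1+1$, the slice level in the target is at least $V(z)\ge|z|$. With probability at least $c$, the update produces $w\ge ce^{|z|/p}$, while the point $y$ in chain $N+1$ remains in $[0,1]$. Then $J(y)-J(w)\ge c$. With probability at least $c$ their swap is rejected, and $w$ is recorded.

By (5), w.h.p. all samples of the round are at least $-H_0-CrT_r\ge-CY^2$. Therefore $\mu_{r+1}\ge w/T_r-CY^2\ge e^{\sqrt Y}$ with probability at least $c$. ∎

*Proof of Theorem 3.2.* Suppose round $r$ is wide, and call rounds $r$ and $r+1$ a cycle. By Lemmas B.1 and B.2, w.h.p. round $r+1$ satisfies the hypotheses of Lemma B.3 with $Y\ge e^{2\theta b_r}$, for a constant $\theta\in(0,1)$. Here a change of schedule multiplies $H^{\rm out}$ by at most $1/\delta$. Using also Lemmas A.2 and A.5, w.h.p.

$$
\phi_{r+2}\in\Phi_a,\qquad \text{round } r+2 \text{ satisfies (11)},\qquad b_{r+2}\ge\theta b_r. \tag{14}
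$$

The last $N$ iterations of round $r$ are clean with probability at least $c$. By part 2 of Lemma B.3, there is thus conditional probability at least $c$ that (14) holds and

$$
\mu_{r+2}\ge\exp(e^{\theta b_r}). \tag{15}
$$

Call such a cycle a success. Since $b_r\ge r^5$, a success gives $b_{r+2}=T_{r+2}$.

Let $r_0$ be large and even, and suppose round $r_0$ is wide with $b_{r_0}=T_{r_0}$. Consider the first even $r>r_0$ that is not wide, if there is one. Either (14) failed in an earlier cycle, or $b_r<r^5$. If (14) never failed, let $k$ be the number of cycles since the last success, or since $r_0$ if there was none. Then

$$
r^5>b_r\ge\theta^kT_{r-2k}=(\theta/4)^k2^r,
$$

so $k\ge cr$. The chance that the preceding $\lceil cr\rceil$ cycles all start wide and none succeeds is exponentially small in $r$. Summing over $r$, all even rounds from $r_0$ on are wide with probability at least $1-Ce^{-cr_0}$.

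On that event, $\sigma_r\to\infty$ along even rounds. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many pairs of consecutive successes on it. The second cycle of such a pair has $b_r=T_r$, so (15) gives the stated bound on the mean.

It remains to start the process. A round $r_0$ begun at the origin with reference $\mathcal N(0,\sigma^2)$ is wide, with $b_{r_0}=T_{r_0}$, for all large $\sigma$. This proves the second assertion.

For the first, note that every exploration update has a positive density on $\mathbb R$. Fix a large $z$. From any history, there is positive probability that the first exploration step of round $r_0-1$ puts all points in $[z,z+1]$ and the remaining ones put all points in $[0,1]$. With $T=T_{r_0-1}$, this gives $\mu_{r_0}\sim z/T$ and $\sigma_{r_0}\sim z\sqrt{T-1}/T$ as $z\to\infty$. For large $z$, round $r_0$ is then wide with $b_{r_0}=T_{r_0}$. ∎

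## C Proof of Theorem 3.3

**Lemma C.1 (Narrow rounds recur).** *If $\beta_1\ge1/p+\delta$ in every round, then almost surely infinitely many rounds are narrow.*

*Proof.* Regard the state as $2N-1$ labelled particles. A swap between non-reference chains exchanges two particles. An accepted swap with a reference chain overwrites the value of one particle.

*Step 1: a drift inequality for one particle.* Suppose $\phi_r\in\Phi_a$ and $\log s_r>r^3$. Put $b=1/p+\delta$ and $U=e^{\zeta V}$. Since $1/b<p$, we can choose $0<\zeta\le\delta/(2p)$ with $(1-\zeta/b)(1+\zeta p)>1$.

Let $G_t$ be the event that $\xi_t\le Cr$ and the fresh Gaussian draw has modulus at least $\sqrt s$. W.h.p. all $G_t$ in the round occur. We claim that there is a constant $\vartheta<1$ with the following property. If a particle starts iteration $t$ at $x$, with $V(x)\le2r^2$, then its value $x''$ at the end of the iteration satisfies

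$$
\mathbb E[U(x'');G_t]\le\vartheta U(x)+C, \tag{16}
$$

whatever the values of the other particles.

Let $x'$ be the output of its slice update. On $G_t$, the level $u$ is at most $3r^2$. So the slice lies in $[-e^{Cr^2},e^{Cr^2}]$, where $|W'|\le C/s$ and $W$ varies by at most $1/r$. In inner and outer chains alike, every point $y$ of the slice therefore has

$$
V_0(y)\le v:=V(x)+(E+1/r)/b.
$$

The energy of the chain is increasing on $[M,e^{Cr^2}]$ for a constant $M$. Hence the part of the slice beyond $M$ is empty or is an interval $[M,z]$ with $(z/\sqrt\nu)^p\le e^v$. For $y\ge0$ we have $U(y)\le(y/\sqrt\nu)^{\zeta p}+C$. So the mean of $U$ on $[M,z]$ is at most $C+e^{\zeta v}/(1+\zeta p)$.

On $[0,M]$, $U$ is bounded. On the negative part of the slice, $U\le e^{\zeta u/\delta}$, and for $u\ge u_0$ this part has probability at most $Cue^{-u/p}$. Thus $\mathbb E[U(x');x'<0,G_t]\le C$, and

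$$
\mathbb E[U(x');G_t]\le\frac{e^{\zeta/(rb)}}{(1-\zeta/b)(1+\zeta p)}\,U(x)+C\le\vartheta U(x)+C.
$$

Only a swap with a reference can change the value further. On $G_t$, a Gaussian draw $y$ has $h_1(y)\ge cr^3$. Accepting it would require $h_1(y)\le3r^2+Cr$, so it is rejected. A prior draw $y$ is accepted with probability at most $e^{-\zeta(J(y)-J(x'))}$. Its contribution is at most

$$
e^{\zeta J(x')}\,\mathbb E_{\pi_0}[e^{\zeta V_0}]\le C\big(1+U(x')1_{x'<0}\big),
$$

which has bounded expectation on $G_t$. This proves (16).

Iterate (16), discarding a run once some $G_t$ fails or $V$ has exceeded $2r^2$. Markov's inequality and a union bound over particles and pairs of times give the following w.h.p. statement.

(∗) Any particle that starts the round with $V\le r^2$, or lies in $[0,1]$ after some iteration, has $V\le2r^2$ after every later iteration of the round and ends the round with $V\le r^2$.

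*Step 2: recurrence.* Consider the event that only finitely many rounds are narrow. By Lemma A.2 and the Borel–Cantelli lemma, almost surely on this event all late rounds have $\phi_r\in\Phi_a$ and satisfy (∗). A particle that visits $[0,1]$ late enough then has $V\le2r^2$ throughout every later round $r$.

A particle that is recorded in the target infinitely often is outgoing infinitely often. Indeed, an incoming particle in the target either stays and becomes outgoing, or moves to an inner chain and is outgoing when it returns. An outgoing particle is overwritten by a point of $[0,1]$ within $N$ clean iterations. By the conditional Borel–Cantelli lemma, such a particle visits $[0,1]$ infinitely often.

The remaining particles are recorded only finitely often. So all samples of every late round $r$ have $V\le2r^2$, and round $r+1$ is narrow. The event under consideration therefore has probability zero. ∎

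Call round $r$ *warm* if $\phi_r\in\Phi_a$ and its initial state satisfies

$$
\sum_{n\text{ inner}}(x^n)^2+\sum_{n\text{ outer}}V(x^n)\le r^{3/4}.
$$

A warm round has $H_0\le Cr^{3/4}$.

**Lemma C.2 (Warm rounds).**

1. *Fix $\epsilon\in(0,1/2)$. Suppose round $r$ is warm, and either $\beta_1\ge1/p+\delta$ or $\sigma_r\le r^{1/4}$. Then w.h.p., with constants depending on $\epsilon$, the average in (1) is within $T_r^{-1/2+\epsilon}$ of $\mathbb E_{\pi_1}[\eta]$.*
2. *If $\phi_r\in\Phi_a$ and $\sigma_r\le r^{1/4}$, then round $r+1$ is warm with probability at least $1-Ce^{-cr^{1/4}}$.*
3. *If $\beta_1\ge1/p+\delta$ and round $r$ is narrow or warm, then round $r+1$ is warm with probability $1-o(1)$, uniformly over histories.*

*Proof.* In part 1, $Z\le Cr^{C}$, and the gap is at least $c/r$ by Lemma A.3. The statistic $\eta$ has finite variance under $\pi_1$. Under $\mathbb P_{\rm st}$, its correlations at lag $k$ are at most $(1-{\rm gap})^k$. Chebyshev's inequality gives

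$$
\mathbb P_{\rm st}\Big(\Big\|\frac1{T_r}\sum_t\eta(X^N_t)-\mathbb E_{\pi_1}[\eta]\Big\|>T_r^{-1/2+\epsilon}\Big)\le\frac{C\,T_r^{-2\epsilon}}{\rm gap}. \tag{17}
$$

By (9), the probability from the actual start is at most $Cr^Ce^{Cr^{3/4}}2^{-\epsilon r}$.

In part 2 the round is narrow. Apply Lemmas A.2 and A.5, and (10) with $s\le Cr^{1/4}$.

In part 3, the law of the final state is within $o(1)$ of $\lambda/Z$. For a narrow round this is Lemma A.5. For a warm round it follows from (9), since $Z\le C$ and the gap is at least $c$. Every marginal density of $\lambda/Z$ is at most $C(1+|x|)^{-1-\delta p}$, so these laws are uniformly tight. Lemma A.2 completes the proof. ∎

*Proof of Theorem 3.3.* Fix $r_1$, and let $R$ be the first narrow round after $r_1$. It is finite by Lemma C.1. Apply part 3 of Lemma C.2 twice, and part 1 with $\epsilon=1/4$. With probability tending to one as $r_1\to\infty$, round $R+2$ is warm and has $\sigma_{R+2}\le(R+2)^{1/4}$.

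By parts 1 and 2, these two properties pass from round $r$ to round $r+1$, except with the summable probability $Ce^{-cr^{1/4}}$. Letting $r_1\to\infty$ shows that, almost surely, they hold in all late rounds. Part 1 and the Borel–Cantelli lemma now give (2) for each rational $\epsilon$, and hence for every $\epsilon$. ∎

## D Proofs of Proposition 3.4 and Theorem 3.5

*Proof of Proposition 3.4.* Lemma A.2 holds from any initial state. So, with or without stationary restarts, almost surely $\phi_r\in\Phi_a$ for all large $r$. Lemma A.3 gives the uniform gap. With stationary restarts, (17) and the Borel–Cantelli lemma give (2). ∎

*Proof of Theorem 3.5.* Since $a\le1/2$, clipping maps $\Phi_a$ into itself. Lemmas A.2 and C.2 therefore remain valid for the clipped algorithm. Almost surely, all late rounds have $\phi_r\in\Phi_a$ and $\sigma_r\le r^{1/4}$. By part 2 of Lemma C.2, all late rounds are warm. By part 1, their empirical moments eventually satisfy the bound in (2). In particular these moments are bounded, so clipping is eventually inactive and (2) follows. ∎
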